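# A SHORT PROOF OF THE GLYNN–IGLEHART LIMIT THEOREM FOR IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glynn and Iglehart gave a central limit theorem for two importance sampling estimators of the steady-state mean of a regenerative generalized semi-Markov process, computed under a budget on computer time. We give a self-contained proof that uses no maximal inequality, no invariance principle, and no previously established central limit theorem. The random number of replicates is handled by one application of Wald's identity for characteristic functions. We assume that cycles terminate under the sampling law, that cycle length and absolute cycle reward have finite means under the original law, that a replicate has finite positive mean cost, and that the limiting variance is finite. The last condition follows from the original moment hypothesis, provided that for the second estimator it is imposed on the absolute reward. An example shows that this proviso cannot be dropped.

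## 1. INTRODUCTION

Importance sampling simulates a system under a convenient law and corrects the output by a likelihood ratio. Two sampling laws may differ in cost as well as in variance, so they should be compared at equal computer time $t$. The number $N(t)$ of completed replicates is then random and depends on the output. This dependence is the main obstacle to proving a limit theorem.

Glynn and Iglehart (1987), henceforth GI, develop the method for Markov chains and then for generalized semi-Markov processes (GSMPs). The development culminates in their Theorem 5, a central limit theorem for two steady-state estimators, which we take as their main theorem. It rests on their Theorem 4, a change of measure at a stopping time. We prove both. Our argument for the change of measure is the usual one, and the simplification lies in the limit theorem.

GI obtain the limit theorem from the methods of Glynn and Whitt (1992), whose approach is a functional limit theorem with a random time change. The simplest complete alternative known to us is that of Anscombe (1952) and Rényi (1957). It applies the classical central limit theorem at a deterministic index, controls a window of $\varepsilon t$ neighbouring indices by Kolmogorov's maximal inequality, and lets $\varepsilon\to0$. Recent treatments of renewal-reward sums still use one of these two routes; see Janson (2023) and Kopitzke (2026, Section 6.2). We replace the three steps by a single exact identity and a single passage to the limit.

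The outside results we use are the strong law of large numbers, Lévy's continuity theorem, Slutsky's lemma, and the expansion
$$Ee^{i\theta Z}=1-\tfrac12\theta^2EZ^2+o(\theta^2),\qquad \theta\to0,$$
valid when $EZ=0$ and $EZ^2<\infty$.

Section 2 establishes the change of measure, and Section 3 constructs the estimators. Section 4 contains the short limit argument. Section 5 deduces the main theorem and examines its moment hypothesis. Two supporting propositions are proved in the Appendix.

## 2. LIKELIHOOD RATIOS FOR GENERALIZED SEMI-MARKOV PROCESSES

A GSMP $X$ has a countable state space and finitely many events. Each active event has a clock, which runs down at a state-dependent rate, and in every state some clock runs. When event $e^*$ triggers a transition from $s$, the next state $s'$ is drawn from $p(\cdot;s,e^*)$. Each new clock $e$ is then set independently from a distribution $F(\cdot;s',e,s,e^*)$ on $(0,\infty)$. Initially the state has law $\mu$ and the clocks have independent laws $F(\cdot,e)$.

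Let $x_n$ consist of the $n$th state $A_n$ and the readings $C_n(e)$ of the clocks newly set there, whose index set we call $N_n$. Put $\mathcal F_n=\sigma(x_0,\dots,x_n)$. The trigger event $e_n^*$ and the holding time $\Delta_n$ in $A_n$ are $\mathcal F_n$-measurable. Write $P_F$ for the law of $(x_n)$.

The sampling law $P_H$ is that of a GSMP with the same states, events and rates, and with $(q,H,\gamma)$ in place of $(p,F,\mu)$. Throughout we make the two assumptions of GI:

1. $q>0$ wherever $p>0$, and $\gamma>0$ wherever $\mu>0$.
2. Each clock distribution $F$ has a density $k$ with respect to the corresponding $H$.

Define, with $0/0=0$,
$$\rho_0=\frac{\mu(A_0)}{\gamma(A_0)}\prod_{e\in N_0}k(C_0(e),e),$$
$$\rho_n=\frac{p(A_n;A_{n-1},e^*_{n-1})}{q(A_n;A_{n-1},e^*_{n-1})}\prod_{e\in N_n}k(C_n(e);A_n,e,A_{n-1},e^*_{n-1}),$$
and let $L_n=\rho_0\cdots\rho_n$. The kernel that generates $x_n$ from its past under $P_F$ is $\rho_n$ times the kernel under $P_H$. Integrating over $x_n,\dots,x_0$ in turn gives $E_FG=E_HGL_n$ for every $\mathcal F_n$-measurable $G\ge0$. Hence, if each $G_n\ge0$ is $\mathcal F_n$-measurable,
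$$E_F\sum_{n\ge0}G_n=E_H\sum_{n\ge0}G_nL_n. \tag{1}$$
Taking $G_n=f^{\pm}I(T=n)$ proves the following.

**Theorem 1** (GI Theorem 4). *Let $T$ be a stopping time that is finite $P_F$-a.s. Let $f$ be $\mathcal F_T$-measurable, and either nonnegative or $P_F$-integrable. Then*
$$E_Ff=E_H\{fL_T;\ T<\infty\}.$$

In particular, $f$ may be any integrable functional of $X$ on $[0,\Delta_0+\dots+\Delta_T)$. If $T$ is also finite $P_H$-a.s., the restriction to $\{T<\infty\}$ can be omitted.

## 3. STEADY-STATE ESTIMATORS

Following GI, suppose that there is a transition $s_0\to s_1$, triggered by an event $e_0$, such that:

a) it occurs infinitely often, $P_F$-a.s.;

b) it sets anew every clock that is active in $s_1$.

From now on, $P_F$ and $P_H$ denote the laws started in $s_1$ with clocks set as they are after this transition. Let $\tau\ge1$ be the index of its next occurrence. By a) and b), $\tau<\infty$ $P_F$-a.s. For a real function $h$ on the states, put
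$$Y=\sum_{\ell<\tau}h(A_\ell)\Delta_\ell,\qquad \tilde Y=\sum_{\ell<\tau}|h(A_\ell)|\Delta_\ell,\qquad D=\sum_{\ell<\tau}\Delta_\ell .$$
Thus $D>0$ is the cycle length, written $S_\tau$ in GI. We also assume:

c) $E_F(\tilde Y+D)<\infty$, and $\tau<\infty$ $P_H$-a.s.

The first part of c) is GI's condition for their ratio formula (24). The second says that a simulated cycle ends, which their estimators presuppose. Set $\alpha=E_FY/E_FD$. The next standard fact identifies $\alpha$ as the steady-state mean.

**Proposition 1.** *Under a)–c), the original process satisfies $t^{-1}\int_0^th(X(s))\,ds\to\alpha$ a.s.*

A cycle can be weighted as a whole or term by term. For a function $g$ on the states, let
$$V_1(g)=L_\tau\sum_{\ell<\tau}g(A_\ell)\Delta_\ell,\qquad V_2(g)=\sum_{\ell<\tau}g(A_\ell)\Delta_\ell L_\ell .$$
For $g\ge0$, both have $P_H$-mean $E_F\sum_{\ell<\tau}g(A_\ell)\Delta_\ell$. For $V_1$ this is Theorem 1, and for $V_2$ it is (1) with $G_\ell=g(A_\ell)\Delta_\ell I(\ell<\tau)$. Taking $g=h^+,h^-$ and $1$ gives
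$$E_HV_j(1)=E_FD,\qquad E_HV_j(h-\alpha)=0,\qquad j=1,2. \tag{2}$$

Termwise weighting was studied further by Glasserman (1993). It need not lower the variance (Liu, Bacon and Brunskill 2020). For nonnegative rewards, however, it preserves square integrability.

**Proposition 2.** *Under a)–c), if $g\ge0$ then $E_HV_2(g)^2\le4E_HV_1(g)^2$.*

This is a case of the dual Doob inequality of Burkholder, Davis and Gundy (1972). The Appendix derives it from (1) by adapting the argument of Garsia (1973). It is needed only to check a moment condition, which must be done whichever limit argument is used.

## 4. ESTIMATION UNDER A BUDGET: THE GENERAL THEORY

Let $(U_k,W_k,\beta_k)$, $k\ge1$, be i.i.d., with arbitrary dependence within each triple. Here $\beta_k\ge0$ is the cost of the $k$th replicate. Suppose that $W_1$ is integrable, that $Z_k=U_k-\alpha W_k$ has mean zero, and that
$$b=E\beta_1\in(0,\infty),\qquad m=EW_1\ne0,\qquad v=EZ_1^2<\infty. \tag{3}$$
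Put $B_k=\beta_1+\dots+\beta_k$, $M_k=Z_1+\dots+Z_k$, and $N=N(t)=\max\{k\ge0:B_k\le t\}$. The estimator is
$$r(t)=\frac{U_1+\dots+U_N}{W_1+\dots+W_N},$$
taken to be $0$ when the denominator vanishes.

Since $B_N\le t<B_{N+1}$, the strong law applied to $\beta_k$, $W_k$ and $Z_k^2$ shows that, a.s.,
$$\frac Nt\to\frac1b,\qquad \frac1t\sum_{k\le N}W_k\to\frac mb,\qquad \frac{Z_{N+1}}{\sqrt t}\to0. \tag{4}$$
For the last limit, note that convergence of the averages of the $Z_k^2$ forces $Z_k^2/k\to0$.

The idea is to continue the run to a deterministic length, about twice what the budget allows, and then cancel the contribution of the extra replicates. Fix a real $u$ and set
$$\theta=\frac u{\sqrt t},\qquad \varphi=Ee^{i\theta Z_1},\qquad n=\Big\lceil\frac{2t}b\Big\rceil,\qquad \nu=\min(N+1,n).$$
The event $\{\nu=k\}$ is determined by the first $k$ replicates, and $M_n-M_k$ is independent of these. Splitting $Ee^{i\theta M_n}$ according to the value of $\nu$ therefore gives
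$$\varphi^n=\sum_{k=1}^nE\{e^{i\theta M_k};\nu=k\}\,\varphi^{n-k}=E\{e^{i\theta M_N}R_t\}, \tag{5}$$
where
$$R_t=e^{i\theta(M_\nu-M_N)}\varphi^{n-\nu},\qquad |R_t|\le1.$$

Let $\kappa=\exp(-u^2v/(2b))$. Since $\varphi=1-u^2v/(2t)+o(1/t)$, we have $\varphi^n\to\kappa^2$. By (4), almost surely $\nu=N+1$ for all large $t$, so that $(n-\nu)/t\to1/b$ and $\theta(M_\nu-M_N)\to0$. Thus $R_t\to\kappa$ a.s. By (5) and bounded convergence,
$$\big|\kappa\,Ee^{i\theta M_N}-\varphi^n\big|\le E|\kappa-R_t|\to0.$$
Dividing by $\kappa>0$ gives $Ee^{iuM_N/\sqrt t}\to\kappa$. By Lévy's theorem, $M_N/\sqrt t\Rightarrow(v/b)^{1/2}N(0,1)$.

Finally, for all large $t$, a.s.,
$$\sqrt t\,(r(t)-\alpha)=\frac{M_N/\sqrt t}{t^{-1}\sum_{k\le N}W_k}.$$
Slutsky's lemma and (4) now yield the following result.

**Proposition 3.** *If $EZ_1=0$ and (3) holds, then $\sqrt t\,(r(t)-\alpha)\Rightarrow(bv/m^2)^{1/2}N(0,1)$ as $t\to\infty$.*

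Identity (5) is the fundamental identity of Wald (1944), with an imaginary argument and a bounded stopping time. Cancelling a product whose limit is deterministic is also a familiar device in martingale limit theory; see McLeish (1974) and Jacod and Shiryaev (1987, Chapter VIII). We claim no novelty for either device, only the observation that they dispose of the budget in GI's theorem.

The saving comes from the fact that $N+1$ is a stopping time. The Anscombe–Rényi argument covers more general random indices, and needs its maximal inequality to do so. That generality is not required here.

## 5. ESTIMATION UNDER A BUDGET: SECTION 3 REVISITED

For $j=1,2$, generate independent replicates of $(V_j(h),V_j(1))$ under $P_H$, each at a random cost distributed as $\beta(j)$. Let $r_j(t)$ be the ratio estimator of Section 4 based on these replicates.

**Theorem 2** (GI Theorem 5). *Assume conditions 1, 2 and a)–c). Fix $j\in\{1,2\}$, suppose that $0<E_H\beta(j)<\infty$, and put*
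$$\sigma_j^2=E_H\beta(j)\,\frac{E_HV_j(h-\alpha)^2}{(E_FD)^2}.$$
*If $\sigma_j^2<\infty$, then*
$$t^{1/2}(r_j(t)-\alpha)\Rightarrow\sigma_jN(0,1),\qquad t\to\infty.$$
*For $j=1$, the variance is finite if*
$$E_H(Y^2+D^2)L_\tau^2<\infty. \tag{6}$$
*For either $j$, it is finite if*
$$E_H(\tilde Y^2+D^2)L_\tau^2<\infty. \tag{7}$$

**Proof.** By (2), Proposition 3 applies with $U=V_j(h)$, $W=V_j(1)$ and $m=E_FD$. This gives the limit. Since $V_1(h-\alpha)=(Y-\alpha D)L_\tau$, condition (6) gives $\sigma_1<\infty$, and (7) implies (6). Also $|V_2(h-\alpha)|\le V_2(|h|+|\alpha|)$, so Proposition 2 gives
$$E_HV_2(h-\alpha)^2\le4E_H(\tilde Y+|\alpha|D)^2L_\tau^2,$$
which is finite under (7). ∎

By (2), $E_FD=E_HDL_\tau$, so the constants $\sigma_j^2$ are those of GI. The theorem thus establishes their conclusion in every case in which their variance formula is finite.

The 1987 report prints (6) as the hypothesis for both estimators, although its Markov chain counterpart, GI Theorem 2, uses the absolute reward as in (7). The two conditions agree when $h$ is bounded above or below, since then $\tilde Y\le|Y|+2cD$ for some constant $c$. In general, (6) does not suffice for the second estimator.

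To see this, take a single event whose clock is always set to $1$ and runs at unit rate. Let each cycle follow the route
$$s_1\to n\to(n,\pm)\to s_0\to s_1 .$$
Under both laws, $n\ge1$ is chosen with probability $2^{-n}$. The two signs have probabilities $(\frac12,\frac12)$ under $P_F$ and $(\frac14,\frac34)$ under $P_H$. Put $h(n)=-h(n,\pm)=(3/2)^n$ and $h(s_0)=h(s_1)=0$.

Then $Y=0$, $\alpha=0$, $D=4$, $L_\tau\le2$ and $E_F\tilde Y<\infty$. So a)–c) and (6) all hold. However, $V_2(h)=(3/2)^{A_1}(1-L_2)$ with $L_2\in\{2,\frac23\}$, and hence
$$E_HV_2(h)^2\ge\frac19\sum_{n\ge1}\Big(\frac98\Big)^n=\infty.$$
We therefore read GI's hypothesis for $j=2$ as (7).

The discrete-time results of GI need no further argument. With $x_n=X_n$, $\Delta_n=1$, $\rho_n$ the ratio of the two transition probabilities, and $\tau$ the return time to the initial state, the same proof gives their Theorem 2. Proposition 3 with $W_k=1$ gives their Theorem 1.

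## APPENDIX

**Proof of Proposition 1.** By linearity we may take $h\ge0$. By a) and b), the path consists of an initial segment followed by i.i.d. cycles. Let $(Y_0,D_0)$ be the reward and length of the initial segment, both a.s. finite. Let $(Y_k,D_k)$, $k\ge1$, be those of the cycles, each distributed as $(Y,D)$ under $P_F$. If $t$ falls in cycle $k+1$, then
$$\frac{Y_0+\dots+Y_k}{D_0+\dots+D_{k+1}}\le\frac1t\int_0^th(X(s))\,ds\le\frac{Y_0+\dots+Y_{k+1}}{D_0+\dots+D_k}.$$
As $t\to\infty$ we have $k\to\infty$, and both bounds tend to $\alpha$ by the strong law. ∎

**Proof of Proposition 2.** Let $a_\ell=g(A_\ell)\Delta_\ell I(\ell<\tau)$ and $J=\sum_\ell a_\ell$, so that $V_1(g)=JL_\tau$. Fix $c>0$ and define
$$Q_{-1}=0,\qquad Q_\ell=\min\Big(c,\sum_{k\le\ell}a_kL_k\Big),\qquad Q=Q_\tau=\min(c,V_2(g)).$$
Each $Q_\ell$ is $\mathcal F_\ell$-measurable, and $0\le Q_\ell-Q_{\ell-1}\le a_\ell L_\ell$. Therefore
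$$Q^2=\sum_{\ell\ge0}(Q_\ell^2-Q_{\ell-1}^2)\le2\sum_{\ell\ge0}Q_\ell a_\ell L_\ell .$$
Apply in turn (1), the bound $Q_\ell\le Q$, Theorem 1, and the Cauchy–Schwarz inequality:
$$E_HQ^2\le2E_F\sum_\ell Q_\ell a_\ell\le2E_FQJ=2E_HQV_1(g)\le2(E_HQ^2)^{1/2}(E_HV_1(g)^2)^{1/2}.$$
Since $E_HQ^2\le c^2<\infty$, it follows that $E_HQ^2\le4E_HV_1(g)^2$. Let $c\to\infty$ and use monotone convergence. ∎
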